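# The Cost of Deriving Multi-Row Knapsack Cuts from Fewer Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level $t$ of the knapsack intersection hierarchy of Jozefiak, Shepherd and Weninger adds to a 0-1 program every cut that is valid for the integer hull of $t$ of its rows. We determine how many weaker cuts such a cut can replace. For fixed $s<t$, the worst-case number of $s$-row cuts needed to derive one $t$-row cut in $n$ variables is $n^{\Theta(t-s)}$. Each cut may use arbitrary aggregations of the rows and of all earlier cuts, with unrestricted coefficients. The lower bound holds already for all-or-nothing flow on a path with $t$ edges. It follows that the semantic cutting-plane proof systems of constant fan-in are polynomially equivalent in length, and that the degree of the polynomial must grow linearly with the difference in fan-in. The lower bound is proved by a geometric argument that does not use interpolation.

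## 1 Introduction

A packing integer program maximizes $w^Tx$ over the 0-1 points of $P=\{x\in[0,1]^n:Ax\le b\}$, where all data are nonnegative. Since the work of Crowder, Johnson and Padberg [7], solvers have strengthened $P$ with cuts for the knapsack polytopes of single rows. Jozefiak, Shepherd and Weninger [16] compare two ways of using several rows. One can aggregate them into a single knapsack, or one can take the integer hull of their intersection. Doing the latter for every set of $t$ rows gives level $P^t$ of their hierarchy. They observe that the second method can be stronger than the first. We determine how much stronger it is when the weaker method may be applied repeatedly.

Let $Q\subseteq[0,1]^n$ be a polytope. An inequality is an *$s$-row cut* for $Q$ if there are $s$ inequalities valid for $Q$, called its *premises*, that together imply it on $\{0,1\}^n$. An *$s$-row derivation* of length $L$ is a sequence of $L$ inequalities, each an $s$-row cut for the intersection of $Q$ with the earlier ones. It *derives* its last inequality.

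Aggregation is free in this model, and so is the work of finding a cut. The 1-row cuts include Chvátal–Gomory cuts and lifted cover inequalities, and the 2-row cuts include split cuts. The inequalities defining $P^t$ are $t$-row cuts for $P$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $1\le s<t$ and $n\ge2$, every $t$-row cut has an $s$-row derivation of length at most $(Cn^2\log n)^{t-s}$.*

Our main result is that this exponent has the right order for every pair $s<t$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For fixed $1\le s<t$ and all large $n$, there are $t$ inequalities in $n$ variables, and a further inequality that they imply on $\{0,1\}^n$, such that every $s$-row derivation of the latter has length at least $n^{c(t-s)}$. All data are $O(n)$-bit integers. The same bound holds for deriving $0\le-1$ when the integer negation of the implied inequality is added as a row.*

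Thus each additional row is worth a polynomial factor in the number of cuts. The proof gives $c=4\cdot10^{-8}$, and we have not optimized this value.

### 1.1 All-or-Nothing Flow and Semantic Cutting Planes

In all-or-nothing flow on a path (ANF-Path), each request has a subpath, a demand and a profit. We seek a most profitable set of requests that respects the edge capacities. The natural relaxation has one row per edge, so $P^t$ is the integer hull when there are $t$ edges.

**Corollary 1.** *For fixed $1\le s<t$ and large $n$, there is an ANF-Path instance with $t$ edges and $(t+1)n$ requests for which every $s$-row derivation of $w^Tx\le\mathrm{OPT}$ has length $n^{\Omega(t-s)}$.*

In *semantic cutting planes* of fan-in $s\ge2$, each line of a proof is an inequality implied on $\{0,1\}^n$ by $s$ earlier lines. Filmus, Hrubeš and Lauria [11] studied this system and raised the issue of fan-in larger than two. Such a proof is an $s$-row derivation. Conversely, by Carathéodory's theorem an $s$-row cut takes $O(sn)$ lines. Theorems 1 and 2 therefore give the following.

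**Corollary 2.** *For fixed $2\le s<t$, reducing the fan-in of a semantic cutting-plane refutation from $t$ to $s$ multiplies its length by $n^{\Theta(t-s)}$ in the worst case.*

### 1.2 Related Work

The closure under $s$-row cuts is the 0-1 version of the $s$-aggregation closure of Bodur et al. [3], who bound its rank from below in terms of the integrality gap. Dey, Iroume and Wang [9] compare aggregated and original rows. Linear lower bounds on rank or depth for related systems appear in [8, 12], and Rothvoß and Sanità [23] construct 0-1 polytopes of quadratic Chvátal rank. These results concern a single round of cuts or the number of rounds.

Exponential bounds on the number of cuts follow from interpolation [22, 11], for systems whose number of rows grows with $n$. We know of no earlier length bound for semantic cuts that has a fixed number of rows and an exponent growing with that number. The closest precedent for Theorem 1 is the fan-in reduction for monotone real circuits by Hrubeš and Pudlák [15].

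Our upper bound combines bit scaling [2, 13] with the lifting of cuts from a face [6, 12]. The lower bound borrows random sampling from Clarkson [5], differencing from Karmarkar and Karp [17], and Fourier-analytic rounding from [18, 14]. It also uses the principle that sampling preserves entropy rate [21]. The instances are in the spirit of Ruzsa's sumset construction [24] and use Banaszczyk's Gaussian measures on lattices [1].

Section 2 proves two general lemmas, and Section 3 describes the instances. Theorems 2 and 1 are proved in Sections 4 and 5.

## 2 Preliminary Proofs

In Sections 2–4 we fix $s<t$, put $\ell=t-s$, and let $n\to\infty$. Implicit constants may depend on $t$. Except in Section 3.2, we use the cube $[-1,1]^n$, whose vertices are *sign vectors*. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the distance to the nearest integer, and $\Pi_V$ for orthogonal projection onto $V$. Logarithms are natural. An event holds *w.h.p.* if its probability is $1-o(1)$, and *w.o.p.* if it is $1-n^{-\omega(1)}$. The parameters are
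$$r=\lceil n^{0.99}\rceil,\quad U=e^{n^{0.995}},\quad W=\lceil n^{0.00001}\rceil,\quad \delta=n^{-0.0005},\quad \epsilon=\log^{-14}n .$$

Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use three published results.

* **Erdős [10].** If $h$ coefficients of a linear form have absolute value at least $\theta>0$, its value at a uniform sign vector lies in a given interval of length $\Delta$ with probability $O((1+\Delta/\theta)/\sqrt h)$.
* **Zaitsev [25], in coupling form.** A sum $X$ of independent centred vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centred Gaussian $X'$ of the same covariance so that $\Pr[|X-X'|>\lambda]\le Cd^{5/2}\exp(-\lambda/(Cd^{5/2}b))$. Here $\lambda>0$ is given and $C$ is absolute.
* **Minkowski–Hlawka [4].** There is a lattice in $\mathbb R^r$ of determinant $1$ and minimum distance $\Omega(\sqrt r)$.

The first lemma says that a Gaussian point usually lies well inside its part of a convex partition, once we allow for a few thin directions.

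**Lemma 1.** *Let $\mathbb R^J$ be partitioned into at most $W+1$ convex sets, and let $Z$ be a standard Gaussian vector. Each part $K$ can be assigned a symmetric matrix $\Sigma_K$, with eigenvalues in $(0,\frac12]\cup\{1\}$ and determinant at least $W^{-5}$, so that the following holds w.h.p. The part $K$ containing $Z$ contains $Z+\Sigma_Ku$ whenever $|u|\le c_0\log^{-2}n$, where $c_0>0$ is absolute.*

*Proof.* Put $\alpha=\log^{-2}n$. The sets $K^\circ=(1-\alpha)K$ also partition the space. Those of Gaussian measure below $W^{-2}$ have total measure $o(1)$, and for them we take $\Sigma_K=I$.

For any other part, condition $Z$ on $K^\circ$. Let $m$ be the conditional mean and $\sigma_i^2$ the eigenvalues of the conditional covariance. The conditional law has relative entropy at most $2\log W$. Gaussians maximize entropy for a given covariance, so
$$|m|^2+\sum_i(\sigma_i^2-1-2\log\sigma_i)\le4\log W .$$
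Every summand is nonnegative, and it is at least $0.9\log(1/\sigma_i)$ when $\sigma_i\le\frac12$. Let $\Sigma_K$ have the same eigenvectors, with eigenvalue $\sigma_i$ if $\sigma_i\le\frac12$ and $1$ otherwise. Then $\det\Sigma_K\ge W^{-5}$.

Each one-dimensional marginal of the conditional law is log-concave, so its mean absolute deviation is at least a constant times its standard deviation. Hence the closure of $K^\circ$ contains $m+\Sigma_Ku$ for $|u|\le2c_0$. By convexity, every point of $K'=K^\circ+w$, where $w=\alpha m/(1-\alpha)$, lies in $K$ and has the stated property. By Jensen's inequality, the measure of $K'$ is at least $e^{-w\cdot m-|w|^2/2}=1-o(1)$ times that of $K^\circ$. Summing over the parts finishes the proof. ∎

A *restriction* of a cube leaves each coordinate free with probability $\epsilon$ and fixes the others to uniform signs, all independently. The first half of the next proof is a form of Montgomery-Smith's tail bound [19].

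**Lemma 2.** *Suppose that an open or closed halfspace contains at most a $W^{-1/3}$ fraction of the vertices of $[-1,1]^J$. With probability at least $1-2W^{-1/234}$, it contains no point of the restricted cube within distance $\log^3n$ of that cube's centre.*

*Proof.* Let $\varrho^2=(\log W)/13$. Suppose the halfspace contains a point $z$ of the cube with $|z|\le\varrho$. Give each $z_p$ the sign that favours the halfspace, and move it to $\pm1$ if $|z_p|>\frac12$. Now $|z|\le2\varrho$.

Consider the product law on sign vectors with mean $z$. Under it, the centred linear form $X$ of the halfspace satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the halfspace has probability at least $1/12$. The density of this law has second moment $\prod(1+z_p^2)\le e^{4\varrho^2}$. By Cauchy–Schwarz, the halfspace contains at least a $W^{-4/13}/144$ fraction of the vertices, a contradiction.

Thus there is a unit vector $u$ with $u\cdot z\ge\varrho$ on the part of the cube in the halfspace. We bound $u\cdot z$ near the new centre.

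* The fixed coordinates contribute at most $\varrho/3$, except with probability $e^{-\varrho^2/18}=W^{-1/234}$.
* At most $\log^{10}n$ coordinates have $|u_p|>\log^{-5}n$. W.o.p. at most $\varrho^2/9$ of them stay free, and these contribute at most $\varrho/3$.
* On the other free coordinates, $u$ has norm $O(\log^{-4}n)$ w.o.p., so they contribute $o(1)$.

The total is less than $\varrho$. ∎

## 3 The Instances

### 3.1 Lattice Instances

We construct a random $t\times n$ matrix whose signed column sums avoid a ball. Its columns will nevertheless look random to the frequencies in any proper subspace of $\mathbb R^t$.

Let $C_1$ be a large absolute constant. By scaling the dual of a Minkowski–Hlawka lattice, we obtain a lattice $\Gamma\subset\mathbb R^r$ with two properties. Its determinant exceeds the volume of a ball of radius $2C_1n$, and its dual $\Gamma^*$ has minimum distance $\Omega(r/n)=\Omega(n^{-0.01})$. The Voronoi cell of $\Gamma$ then contains a point $w^*$ with
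$$|w^*|=\operatorname{dist}(w^*,\Gamma)=2C_1n.$$

Let $M=w^*e_1^T+M_0$, where $M_0$ is an $r\times t$ standard Gaussian matrix. W.h.p. $M_0$ has operator norm $O(\sqrt r)$, and the following holds.

> **(G)** For every proper subspace $V\subset\mathbb R^t$, the vectors $\zeta\in\Gamma^*$ with $|\zeta|\le n$ and $\operatorname{dist}(M^T\zeta,V)\le U^{-1/3}$ span a space of dimension at most $\dim V$.

To see this, suppose that $\dim V+1$ linearly independent vectors $\zeta_i$ violate (G). Their images span a parallelepiped of volume at most $n^{O(1)}U^{-1/3}$. So some $M^T\zeta_i$ is within $U^{-1/(4t)}$ of the span of the earlier images. By Minkowski's theorem, $\zeta_i$ has distance at least $n^{-O(1)}$ from the span of the earlier vectors. Conditional on their images, $M^T\zeta_i$ is therefore a spherical Gaussian of standard deviation at least $n^{-O(1)}$. The event has probability at most $n^{O(1)}U^{-1/(4t)}$, and there are only $n^{O(r)}$ tuples.

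Fix such an $M$. Draw a pair $(a,w)$, with $a\in\mathbb R^t$ and $w\in Ma+\Gamma$, with density proportional to $\exp(-|a|^2/(2U^2)-|w|^2/2)$. Let $\mu$ be the law of $a$. Poisson summation gives
$$\hat\mu(\lambda):=\mathbb Ee^{-2\pi\mathrm i\lambda\cdot a}=\frac1{Z_0}\sum_{\zeta\in\Gamma^*}e^{-2\pi^2|\zeta|^2}e^{-2\pi^2U^2|\lambda-M^T\zeta|^2},\qquad Z_0\ge1. \tag{1}$$
By a packing bound, the terms with $|\zeta|>n$ total $e^{-\Omega(n^2)}$. Take $n$ independent pairs $(a_p,w_p)$, and let $A$ have columns $a_p$.

**Lemma 3.** *W.h.p. all $|a_p|\le U\log n$, we have $AA^T\succeq\frac12nU^2I$, and no sign vector $x$ has $|Ax-e_1|\le\frac14$.*

*Proof.* Completing the square writes $\mathbb Ee^{u\cdot(a/U,w)}$ as $e^{|u|^2/2}$ times a ratio of two series. The denominator is the series in (1) at $\lambda=0$. The numerator is the same series with unimodular factors inserted. The ratio is at most $1$, so $(a/U,w)$ is subgaussian. This gives the first claim. By (1) and (G) with $V=\{0\}$, the law of $a/U$ tends to the standard Gaussian, which gives the second.

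The usual net argument shows that w.h.p. the matrix with columns $w_p$ has norm at most $C_1\sqrt n$. Since $MAx\equiv\sum x_pw_p\pmod\Gamma$, every $MAx$ is then within $C_1n$ of $\Gamma$. But $|Ax-e_1|\le\frac14$ would put $MAx$ within $\frac12C_1n+o(n)$ of $w^*$, which is impossible. ∎

Let $\tilde A$ be $n^2A$ rounded to integers, and let $b=\lceil n^{1.5}\rceil$. The *rows* and the *target* of the instance are
$$\tilde Ax\le n^2e_1+b\mathbf 1\qquad\text{and}\qquad\mathbf 1^T\tilde Ax\le n^2-b. \tag{2}$$
A sign vector satisfying the rows but not the target would have $|Ax-e_1|=o(1)$. So, under Lemma 3, the rows imply the target. On the other hand, every point of
$$D^*=\{z\in[-1,1]^n:|Az-e_1|\le n^{-0.6}\}$$
satisfies the rows and violates the target by more than $1$.

Put $\tau=1/(U\log^3n)$. Vectors $\lambda_1,\dots,\lambda_j\in\mathbb R^t$ are *$H$-independent* if $|\sum m_i\lambda_i|>\tau$ for every nonzero integer vector $m$ with $|m|_\infty\le H$.

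**Lemma 4.** *Let $V\subset\mathbb R^t$ be a proper subspace, $j\le10t$, and $8\le H\le n^t$. Let $\lambda_1,\dots,\lambda_j$ be $H$-independent and within $U^{-1/2}$ of $V$. For every $g\in\mathbb R^t$,*
$$\Pr_{a\sim\mu}\big[\|\lambda_i\cdot(a+g)\|\le2/H\text{ for all }i\big]\le H^{-j}n^{(\dim V)/100+o(1)} .$$

*Proof.* Majorize the indicator by a product of Fejér kernels of order $\lfloor H/4\rfloor$. This bounds the probability by $O(H^{-j})\sum_{|m|_\infty<H/4}\hat\mu(\sum m_i\lambda_i)$.

The points $\sum m_i\lambda_i$ are $\tau$-separated. So each $\zeta$ in (1) contributes at most $e^{-2\pi^2|\zeta|^2}\log^{O(1)}n$ to the sum. The vectors $\zeta$ other than those described in (G) contribute $o(1)$ in total. The rest are $\Omega(n^{-0.01})$-separated in a space of dimension at most $\dim V$. Their weights $e^{-2\pi^2|\zeta|^2}$ therefore sum to $O(n^{(\dim V)/100})$. ∎

### 3.2 Path Instances

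*Proof of Corollary 1, assuming Theorem 2.* Write the rows as $a^i\cdot x\le b_i$ for $i\in[t]$ and the target as $a^0\cdot x\le b_0$, in 0-1 variables. Let $K$ be a large integer and $\sigma=\sum_{p=1}^n3^p$.

Take a path with $t$ edges, and give edge $i$ capacity $K\sigma+b_i-\sum_pa^i_p$. For each $p$, create a request $x_p$ of demand $K3^p$ that uses the whole path. For each $i$ and $p$, create a request $\bar x_{ip}$ of demand $K3^p-a^i_p$ that uses only edge $i$. Put $E_i=\sum_p3^p(x_p+\bar x_{ip})$, and let the profit be $K\sum_iE_i+a^0\cdot x$.

Every feasible set has $E_i\le\sigma$, with equality only if $\bar x_{ip}=1-x_p$ for all $p$. Under this substitution, the constraint of edge $i$ becomes $a^i\cdot x\le b_i$. It follows that $\mathrm{OPT}\le Kt\sigma+b_0$. The substitution maps the cube into the cube and vertices to vertices, so it preserves $s$-row derivations. It turns a derivation of the optimal profit bound into a derivation of an inequality at least as strong as the target. ∎

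## 4 Length Lower Bound

Given a derivation, we follow a sequence of regions of fractional points that satisfy the rows. One cut will be violated throughout the current region, and we want all earlier cuts to hold there. Each stage reduces the number of exceptions by a power of $n$. When none remain, we find a sign vector that satisfies the premises of the violated cut but not the cut itself, which is impossible.

The obstacles to finding this sign vector are frequencies $\lambda$ for which $\lambda\cdot Ax$ varies too little modulo $1$. We keep a list of them. Each uses up one of the $t$ dimensions, and the premises use $s$ more.

### 4.1 States

Let $m_k=n(\epsilon^2/2)^k$ and $H_0=n^{0.05}$. A *state* at stage $k\le\ell$ has three components.

1. **A subcube** $\{o+\sum_{p\in J}z_pb_p:z\in[-1,1]^J\}$ with $|J|=(1+o(1))m_k$. The supports of $o,b_p\in\{0,\pm1\}^n$ partition $[n]$, and each $b_p$ has $2^k$ nonzero entries. We identify a point of the subcube with $z$. The *generators* are $g_p=Ab_p$. They have norm $O(U\log n)$ and form the columns of a matrix $G$.

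2. **A list** $\lambda_1,\dots,\lambda_j$ that is $H_0$-independent, with bounds $|\lambda_i|\le\Lambda$ and $\|\lambda_i\cdot g_p\|\le\eta$ for all $i$ and $p$. Throughout, $\Lambda/U$ and $\eta n^{0.1}$ lie between $1$ and $\log^{O(1)}n$. Let $\xi_i$ be the integer vector nearest to $G^T\lambda_i$, and let $\Xi$ have rows $\xi_i$.

3. **A point** $q\in\mathbb R^t$ **and a sign vector** $x^*\in\{\pm1\}^J$.

Put $R=n^{-k-1}$ and $\rho=2^{-k}\log^3n$. For $y\in\mathbb R^t$, let $\operatorname{res}(z,y)=Ao+Gz-q-Ry$. The state defines an affine space and a region:
$$F=\{(z,y):\operatorname{res}(z,y)=0,\ \Xi z=\Xi x^*\},$$
$$D=\{z\in[-1,1]^J:(z,y)\in F\text{ and }|(z,y)|\le\rho\text{ for some }y\}.$$
Let $\mathcal E$ be the span of the rows of $(G,-RI)$ and $(\Xi,0)$. It is the normal space of $F$.

A family of generators at stage $k$ is *spread* if there is no proper subspace $V$, number $H\in\{n^{0.002},H_0,n^t\}$ and $H$-independent tuple $\nu_1,\dots,\nu_f$, with $f\le10t$, such that:

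* every $\nu_i$ has norm at most $U^2$ and is within $U^{-1/2}$ of $V$;
* $H^f\ge n^{(\dim V+\ell)/100}$;
* at least $m_k/2$ generators satisfy $\|\nu_i\cdot g_p\|\le1/H$ for all $i$.

To *clean* a family and its list, we apply the following operations until none is possible.

* **(a)** Suppose some $\lambda$ with $|\lambda|\le\Lambda\log n$ extends the list to an $H_0$-independent one, and $\|\lambda\cdot g_p\|\le\eta\log n$ for all but $|J|/\log n$ indices. Append $\lambda$, delete the exceptional indices, and multiply $\eta$ and $\Lambda$ by $\log n$.
* **(b)** Suppose some $\chi=\sum_i d_i\xi_i/d_0$, with integers $d_i$ and $1\le d_0\le H_0$, has between $1$ and $n^{0.9}$ fractional entries. Delete their indices.
* **(c)** Suppose a unit vector of $\mathcal E$ has absolute value above $n^{-0.002}$ at $p\in J$. Delete $p$.

**Lemma 5.** *Cleaning a spread family deletes $o(m_k)$ indices and ends with $j<\ell/4$. Afterwards there is a subspace $V_0$ of dimension at most $j$, within $n^{O(1)}/U$ of every $\lambda_i$, with the following property. For every $w\perp V_0$ there is $z$ with $Gz=w$, $\Xi z=0$ and $|z|\le n^t|w|/U$.*

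*Proof.* Consider a period in which the list is unchanged and $j\le t$. Operation (b) enlarges the group of vectors $d\in(\mathbb Z/d_0)^j$ for which $\chi$ is integral. So it occurs $O(H_0\log n)$ times.

For (c), take the basis of $\mathcal E$ formed by the rows of $(G,-RI)$ and a maximal independent set of rows of $(\Xi,0)$. Its Gram determinant lies between $R^{2t}$ and $U^{O(1)}$. Operation (c) either lowers the rank of $\Xi$ or multiplies this determinant by at most $1-n^{-0.004}$. So it occurs $O(n^{0.999})$ times.

Each period thus deletes $o(m_k)$ indices, as does each use of (a). If $j$ reached $\lceil\ell/4\rceil<t$, the list and its span would contradict spreadness with $H=H_0$.

For a unit vector $e$, spreadness with $\nu_1=e/U$, $H=n^t$ and $V=\{0\}$ shows that some $|e\cdot g_p|>U/n^t$. Hence $GG^T\succeq U^2n^{-2t}I$. Let $V_0$ be spanned by the vectors $(GG^T)^{-1}G\xi_i$, which are within $n^{O(1)}/U$ of the $\lambda_i$. Then $z=G^T(GG^T)^{-1}w$ has the required properties. ∎

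A state is *good* if its generators are spread, no cleaning operation applies, and $F$ contains a point of norm at most $\log n$. A halfspace is *safe* if it contains $D$. We maintain that the rows are safe, and we keep a *marked* cut whose complement is safe. A cut is *undecided* if it precedes the marked cut and is not safe. Theorem 2 follows from three propositions.

**Proposition 1.** *A good state with a marked cut has at least one undecided cut.*

**Proposition 2.** *Consider a good state at stage $k<\ell$ with $N$ undecided cuts. There is a randomized step that w.h.p. produces either a family of generators that is not spread, or a good state at stage $k+1$ with a marked cut and at most $NW^{-1/250}$ undecided cuts.*

**Proposition 3.** *Start with the columns of a random $A$ and apply at most $\ell$ steps. The probability of meeting a family that is not spread is at most $0.03+o(1)$. This holds however the derivation depends on $\tilde A$.*

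*Proof of Theorem 2.* Suppose that every instance satisfying Lemma 3 has a derivation, of either kind, of length at most $W^{\ell/250}$. Fix one for each $\tilde A$. If the derivation uses the negated target, count it among the rows.

Draw $A$. Start with the whole cube, the empty list, $\eta=n^{-0.1}$, $\Lambda=U$ and $q=e_1$. Then $D\subseteq D^*$, so the rows are safe and we may mark the last cut. By Lemma 3, $F$ passes within $o(1)$ of the origin and (c) does not apply. Operation (b) is vacuous.

For fixed $|\lambda|>\tau$, apply Lemma 4 with $V=\mathbb R\lambda$. The probability that half the columns satisfy $\|\lambda\cdot a_p\|\le2/H_0$ is at most $2^nn^{-0.01n}$. A union bound over a $U^{-2}$-net of size $U^{O(1)}$ shows that w.h.p. (a) does not apply either.

By Propositions 2 and 3, with positive probability we reach a good state with no undecided cut. This contradicts Proposition 1. Finally, $W^{\ell/250}\ge n^{4\cdot10^{-8}\ell}$. ∎

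### 4.2 Rounding

Fix a good state. Call $S\subseteq J$ *faithful* if it has the following two properties.

* **(S1)** Let $|\lambda|\le U^2$ and $\alpha\in\{n^{-0.002},\eta\log n\}$. If $\|\lambda\cdot g_p\|>\alpha$ for more than $|J|/\log n$ indices, then $\|\lambda\cdot g_p\|>\alpha/2$ for at least $\delta|J|/(2\log n)$ indices in $S$.
* **(S2)** Every non-integral $\chi$ of the form in (b) has at least $n^{0.8}$ fractional entries in $S$.

The set $J$ is faithful. So, w.o.p., is a set that contains each index independently with probability $\delta$. This follows from Chernoff's bound, with a union bound over a $U^{-2}$-net for (S1) and over the $n^{O(1)}$ vectors $\chi$ modulo $1$ for (S2).

**Lemma 6.** *Let $S$ be faithful, and let $V\supseteq V_0$ be a proper subspace of $\mathbb R^t$. Let $z$ have entries $\pm1$ off $S$ and $|z_p|\le n^{-0.001}$ on $S$, with $\Xi z=\Xi x^*$. There is a random sign vector $x$, equal to $z$ off $S$, such that $\Xi x=\Xi x^*$ and w.o.p.*
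$$|\Pi_VG(x-z)|\le n^2/U,\qquad|\Pi_{V^\perp}G(x-z)|\le nU^{0.6}.$$
*Moreover, for each fixed $u$, w.o.p. $|u\cdot(x-z)|\le|u_S|\log n$.*

*Proof.* Let $\Theta=(U/n)\Pi_V+U^{-0.6}\Pi_{V^\perp}$. Start from the product law on sign vectors with mean $z$, and reweight it by
$$\psi(x)=\mathbf 1[\Xi x=\Xi z]\,\exp\big(-\tfrac{\pi^2}2|\Theta G(x-z)|^2\big).$$
Expectations over $x$ below refer to the product law.

Let $\lambda$ be Gaussian with covariance $\Theta^2$, let $\phi$ be uniform in $[0,1]^j$, and put $\omega=G^T\lambda+\Xi^T\phi$. The entries of $\Xi(x-z)=\Xi(x-x^*)$ are even, so
$$\psi(x)=\mathbb E_\omega e^{\mathrm i\pi\omega\cdot(x-z)}.$$
With $\Psi=\sum_{p\in S}\|\omega_p\|^2$, we have $|\mathbb E_xe^{\mathrm i\pi\omega\cdot(x-z)}|\le e^{-\Omega(\Psi)}$.

Put $\lambda'=\lambda+\sum\phi_i\lambda_i$, so that $|\omega-G^T\lambda'|_\infty\le j\eta$. Let $\beta$ be $U^{-t}$ times the maximum density of $\lambda$. Then $\beta\ge U^{-3t}$. Outside an event of probability $e^{-\Omega(n^2)}$, which we may ignore, $|\lambda'|\le(j+1)\Lambda$ and $\lambda'$ is within $U^{-1/2}$ of $V$. We prove three facts.

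*(i) $\Pr[\Psi\le n^{0.9951}]\le n^{O(1)}\beta$.*

On this event, (S1) forces $\|\lambda'\cdot g_p\|\le n^{-0.002}$ for all but $|J|/\log n$ indices. Among all values of $\lambda'$ that occur in this way, take a maximal $n^{0.002}$-independent tuple. By spreadness it has fewer than $10t$ members. Every such $\lambda'$ is then within $\tau$ of one of $n^{O(1)}$ rational combinations of its members. This proves (i).

*(ii) If $\Psi\le\log^2n$, then $\mathbb E_xe^{\mathrm i\pi\omega\cdot(x-z)}$ has nonnegative real part.*

By (S1), $\|\lambda'\cdot g_p\|\le\eta\log n$ for all but $|J|/\log n$ indices. Since (a) does not apply, there is a relation $|d_0\lambda'-\sum d_i\lambda_i|\le\tau$ with $1\le d_0\le H_0$ and $|d_i|\le H_0$. For $\chi=\sum d_i\xi_i/d_0$, this gives $|\omega-\chi|_\infty=o(1/d_0)$.

If $\chi$ were not integral, (S2) would give $\Psi\ge n^{0.7}/4$. So $\chi$ is integral, and $\chi\cdot(x-z)=\chi\cdot(x-x^*)$ is even. We may therefore replace $\omega$ by $\omega-\chi$. The factor of coordinate $p\in S$ then has argument $O(|z_p|\,\|\omega_p\|^3)$. These arguments sum to $o(1)$, which proves (ii).

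*(iii) With probability at least $n^{-O(1)}\beta$, the $\ell_1$-norm of $\omega$ is $o(1)$.*

It suffices that $\phi\in[0,n^{-2}]^j$ and $|\lambda'|\le1/(n^2U)$. By Lemma 5, $|\Theta^{-1}\lambda|=o(1)$ on this set, so the density of $\lambda$ is nearly maximal there. This proves (iii).

Values $\Psi>n^{0.9951}$ contribute $o(U^{-4t})$ to $\mathbb E_x\psi$. By (i), the range $\log^2n<\Psi\le n^{0.9951}$ contributes at most $n^{-\omega(1)}\beta$. Facts (ii) and (iii) now give
$$\mathbb E_x\psi(x)\ge n^{-O(1)}\beta .$$
So the reweighted law exists. Under it, $|\Theta G(x-z)|\le n$ w.o.p., since all other points have weight $e^{-\Omega(n^2)}$.

For the last claim, assume that $u$ is supported on $S$ and $|u|=\log n$. Tilting the product law by $e^{u\cdot x}$ leaves all but $\log^2n$ coordinates in $S$ with means bounded away from $\pm1$. The same Fourier expansion and (i) give
$$\mathbb E_x[e^{u\cdot(x-z)}\psi(x)]\le e^{|u|^2/2}\,\mathbb E_\omega e^{-\Omega(\max(0,\Psi-\log^2n))}\le e^{|u|^2/2}n^{O(1)}\beta .$$
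Markov's inequality, applied to $u$ and $-u$, completes the proof. ∎

*Proof of Proposition 1.* Suppose that no cut is undecided. Then the $s$ premises of the marked cut are safe, and so is its complement. Write these halfspaces as $f_i\le0$ for $i\in[s]$ and $f_0<0$.

The point $(z^0,y^0)$ of $F$ nearest the origin lies in $\mathcal E$. Since (c) does not apply, $|z^0|_\infty\le n^{-0.002}\log n$. So this point is interior to both the cube constraint and the ball constraint defining $D$.

Maximize $f_i$ over $D$, and split its gradient among the normal cones of the cube, the ball and $F$. This gives $\nu_i\in\mathbb R^t$ and a vector $u_i$ with $|u_i|\le1$ such that
$$f_i(z)\le\max_Df_i+\nu_i\cdot\operatorname{res}(z,y) \tag{3}$$
whenever $z\in[-1,1]^J$, $\Xi z=\Xi x^*$ and $u_i\cdot(z,y)\le\rho$.

We have $j+s\le t-1$. Choose a hyperplane $V$ containing $V_0$ and $\nu_1,\dots,\nu_s$, and a unit normal $e$ with $\nu_0\cdot e\le0$. By Lemma 5, we can move $z^0$ by $o(1/n)$ to a point $z$ with $\Xi z=\Xi x^*$ and $\operatorname{res}(z,y^0)=U^{0.7}e$.

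Round $z$ to $x$ by Lemma 6, with $S=J$. The component of $\operatorname{res}(x,y^0)$ in $V$ has norm at most $n^2/U$, and we cancel it by changing $y^0$ by $o(1)$ to a vector $y$. Then $\operatorname{res}(x,y)$ is a positive multiple of $e$, and every $u_i\cdot(x,y)$ is $O(\log n)$. By (3), $x$ satisfies the premises and violates the marked cut. This is a contradiction. ∎

### 4.3 Reducing the Number of Undecided Cuts

*Proof of Proposition 2.* Assume $N\ge1$, and let $v$ be the marked cut. We identify cuts with their positions in the derivation. The *reference law* of $(x,y)$ makes $x$ a uniform sign vector in $\{\pm1\}^J$ and $y$ an independent standard Gaussian in $\mathbb R^t$.

**Step 1: writing the cuts modulo $F$.** For an undecided cut $c$, consider the affine functions of $(z,y)$ that agree on $F$ with its left side minus its right side. Choose one of them, $f_c$, together with a set $T_c\subset J$ of size $W^{20}$. Make the choice that minimizes the norm of $u_c$, the gradient of $f_c$ with its entries in $T_c$ set to zero.

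By minimality, $u_c\perp\mathcal E$, and $T_c$ holds the largest coefficients of $f_c$ on $J$. Let $\theta_c$ be the least absolute coefficient in $T_c$, and put $\Delta_c=|u_c|/W^2$. Under the reference law,
$$\Pr[-\Delta_c<f_c\le\Delta_c]\le1/W. \tag{4}$$
This is trivial if $u_c=0$. Otherwise it follows from Berry–Esseen if $|u_c|\ge W^{10}\theta_c$, and from Erdős's bound if not.

**Step 2: sampling cuts.** Draw $(x,y)$ from the reference law, and sample $W$ undecided cuts uniformly with replacement. From now on we suppress $y$ in $f_c$. Let $v(x)$ be the earliest sampled cut with $f_c(x)>\Delta_c$, or $v$ if there is none.

Let $\kappa(x)$ count the undecided cuts $c<v(x)$ with $f_c(x)>-\Delta_c$. Among the cuts with $f_c(x)>\Delta_c$, the expected number preceding $v(x)$ is at most $\sum_{i=1}^N(1-i/N)^W\le N/W$. Together with (4), this gives
$$\mathbb E\kappa(x)\le2N/W. \tag{5}$$

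Let $J_0$ be $J$ with the sets $T_c$ of the sampled cuts removed, and let $u_c^0$ be the restriction of $u_c$ to $J_0$. Given the sample, $y$, and the coordinates of $x$ outside $J_0$, the function $v(\cdot)$ partitions $\mathbb R^{J_0}$ into at most $W+1$ convex parts. Apply Lemma 1 to this partition.

Sampled cuts with $\theta_c=0$ are constant on $\mathbb R^{J_0}$. For the others, the entries of $u_c^0/\theta_c$ have absolute value at most $1$. By Zaitsev's theorem, we can couple $x_{J_0}$ with a standard Gaussian $Z$ so that w.h.p. $|u_c^0\cdot(x_{J_0}-Z)|\le W^4\theta_c$ for all of them. By Erdős's bound, w.h.p. they all satisfy $|f_c(x)-\Delta_c|>2W^4\theta_c$. Hence $x_{J_0}$ and $Z$ lie in the same part $K$. Lemma 1 then shows that, w.h.p., every sampled $c\le v(x)$ with $\theta_c>0$ satisfies
$$|f_c(x)-\Delta_c|\ge\max\{2W^4\theta_c,\ \tfrac23c_0|\Sigma_Ku_c^0|\log^{-2}n\}. \tag{6}$$

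**Step 3: pairing coordinates.** We define a random subcube $C_K$ through $x$ for every part $K$, whether or not it contains $x_{J_0}$.

Let $h_1,h_2,\dots$ be orthonormal eigenvectors of $\Sigma_K$ for its eigenvalues $\sigma_i\le\frac12$. There are $O(\log n)$ of them. Put $\gamma=(\log n)/\sqrt{|J|}$. Drop every $p\in J_0$ for which some $|h_{ip}|>\gamma$. Give each remaining $p$ the *label* $(\lfloor h_{ip}/(\sigma_i\gamma)\rfloor)_i$. There are at most $\prod(3/\sigma_i)\le W^{15}$ labels. Also drop the indices whose label occurs fewer than $\sqrt n$ times. In total, $o(|J|)$ indices are dropped.

For any matching of indices with equal labels, the differences of $h_i$ across the pairs have norm at most $\sigma_i\log n$. Expanding $u$ in an eigenbasis of $\Sigma_K$ gives
$$\sum_{\text{pairs }pp'}(u_p-u_{p'})^2\le|\Sigma_Ku|^2\log^4n. \tag{7}$$

Within each label, take a uniformly random maximum matching between the indices with $x_p=1$ and those with $x_p=-1$. Keep each pair with probability $\epsilon$. Let $C_K$ be the subcube through $x$ with free directions $e_p-e_{p'}$ for the kept pairs.

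Reversing the signs of a matched pair preserves the number of plus signs in its label, and hence the probability of the matching. So, for each fixed $K$, the vector $x$ is a uniform vertex of $C_K$ given $C_K$. In particular, a fresh uniform vertex of $C_K$ has the same law as $x$.

Now let $C=C_K$ for the part $K$ containing $x_{J_0}$, and put $v'=v(x)$. Let $x'$ be a fresh uniform vertex of $C$. Summing over the parts and using (5), we obtain
$$\operatorname{law}(x',y)\le(W+1)\cdot\text{reference law},\qquad\mathbb E\big[\kappa(x')\mathbf 1[v(x')=v']\big]\le2N/W. \tag{8}$$

Take a sampled $c\le v'$. By (6), (7) and Bernstein's inequality, the gradient of $f_c$ on $C$ has norm at most $|f_c(x)-\Delta_c|\log^{-2}n$. Apply Hoeffding's inequality to $x'$, and to $x$ with a union bound over the parts. It follows that w.h.p. $C$ is such that $v(x')=v'$ for all but a $1/n$ fraction of its vertices.

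By (8) and Markov's inequality, w.h.p. all but $NW^{-1/3}$ of the undecided cuts $c<v'$ have $f_c>-\Delta_c$ on at most a $W^{-1/3}$ fraction of the vertices of $C$.

Let $C'$ be a restriction of $C$, and from now on regard $x'$ as a uniform vertex of $C'$. This does not change its law. By Lemma 2, w.h.p. the following holds.

> **(F)** On the points of $C'$ within distance $\log^3n$ of its centre, $f_c\le-\Delta_c$ for all but $2NW^{-1/240}$ of the undecided cuts $c<v'$. If $v'\ne v$, then also $f_{v'}>\Delta_{v'}$ on these points.

W.o.p. each label class is balanced between the two signs up to a factor $1+o(1)$, so $C'$ has $(1+o(1))m_{k+1}$ free pairs. Order each pair $(p,p')$ by a fair coin. Its generator is $g_p-g_{p'}$. If this family is not spread, we stop.

**Step 4: returning to $F$.** Choose $S\subseteq J$ by including each index independently with probability $\delta$. Delete the free pairs that meet $S$, double $\eta$, and clean the new family, starting from the old list. This gives an index set $J'$ and objects $G',\Xi',\mathcal E',V_0'$, all independent of $x'$ given $C'$.

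Let $Y$ have the columns $e_p-e_{p'}$ of the surviving pairs. Let $\hat x\in\{\pm1\}^{J'}$ be the coordinates of $x'$ on those pairs. The rows of $\Xi Y$ are among the rows of $\Xi'$.

Let $I_S$ be the diagonal map that multiplies the coordinates in $S$ by $1/\delta$, sets the others in $J$ to zero, and fixes $y$. Its expectation is the identity. Since (c) does not apply to the old state, we can apply Hoeffding's inequality to an orthonormal basis of $\mathcal E$. For each fixed $u$, w.o.p.
$$|u\cdot(I_S-I)\omega|\le n^{-0.0014}|u||\omega|\quad\text{for all }\omega\in\mathcal E. \tag{9}$$
In particular, $\Pi_{\mathcal E}I_S$ is within $o(1)$ of the identity on $\mathcal E$.

Set the entries of $x'$ in $S$ to zero. By (8), the resulting point, together with $y$, is w.o.p. within $O(\log n)$ of $F$. We can therefore add $I_S\omega$, for some $\omega\in\mathcal E$ of norm $O(\log n)$, to reach a point $(z,y'')\in F$. Its entries in $S$ have absolute value at most $n^{-0.001}$.

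Round $z$ to a sign vector $x''$ by Lemma 6, with $V=V_0+V_0'$. This subspace is proper by Lemma 5. The new state has the subcube
$$\{x''+Y(z'-\hat x):z'\in[-1,1]^{J'}\},$$
the cleaned list, the sign vector $\hat x$, and the point $q'=q+Ry''+\Pi_VG(x''-z)$.

At $(\hat x,0)$, the new residual is $\Pi_{V^\perp}G(x''-z)$. By Lemma 5, the new affine space $F'$ passes within $o(1)$ of this point. Since $\hat x$ is uniform and $\dim\mathcal E'=O(1)$, w.h.p. $F'$ passes within $\log n$ of the origin. So the new state is good.

**Step 5: safety.** Put $d=(x''-x',y''-y)$. Every point $z'$ of the new region is represented in the old coordinates by a point of $F$ of the form
$$\big(x'+Y(z'-\hat x),\,y\big)+d+(0,y^\sharp),\qquad|z'|\le\rho/2,\quad|y^\sharp|\le n^{-1/2}. \tag{10}$$
Here we used the inclusion of the rows of $\Xi Y$ among those of $\Xi'$.

We have $d=-(x'_S,0)+I_S\omega+(x''-z,0)$. By (8), (9) and Lemma 6, each vector $u$ fixed before the step satisfies, w.o.p.,
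$$|u\cdot d|\le2|u_S|\log n+|u\cdot\omega|+n^{-0.001}|u|. \tag{11}$$

First consider a halfspace that was safe before the step. By separation, there is a unit vector $u$ with $u\cdot(z,y)\ge\rho$ at all points of $F$ whose $z$-part is in the cube but outside the halfspace. By (8), (11) and Hoeffding's inequality, the value of $u$ on (10) is w.o.p. at most $\rho/\sqrt2+O(\log n)<\rho$. So the halfspace stays safe. A union bound covers the rows, the safe cuts and the complement of $v$.

Next consider a cut covered by (F). Separation gives a unit vector on $C'$ whose value is at least $\log^3n$ wherever the inequality in (F) fails. The deleted pairs have uniform signs, so w.o.p. they contribute at most $\log n$ to this value. The surviving pairs contribute at most $\rho/2$. Hence the inequality in (F) holds at the first term of (10).

With probability at least $1-W^{-2}$, the set $S$ misses $T_c$ and $|(u_c)_S|\le\delta^{1/4}|u_c|$. Since $u_c\perp\mathcal E$, inequality (11) then shows that the other terms of (10) change $f_c$ by at most $\Delta_c$. In that case a cut $c<v'$ becomes safe, and if $c=v'$ its complement becomes safe.

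We mark $v'$. By Markov's inequality, w.h.p. at most $2NW^{-1/240}+N/W\le NW^{-1/250}$ cuts remain undecided. ∎

### 4.4 The Generators Stay Spread

The labels depend on the derivation, and so on $A$, in an arbitrary way. We show that they reveal too little information to destroy spreadness.

*Proof of Proposition 3.* An observer keeps a transcript of the process. Each generator has a *leader* among the columns of $A$, and differs from its leader by a vector known to the observer. Initially each column is its own leader. An ordered pair $(p,p')$ inherits the leader of $p$, and the leader of $p'$ is revealed.

For a set $X$ of indices, let $\mathrm{KL}(X)$ be the relative entropy of the joint law of their leaders, given the transcript, with respect to $\mu^X$. Let $\Phi_k$ be this quantity for the family at stage $k$ before any deletions, divided by $m_k$. We use three standard consequences of the chain rule and convexity.

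1. Revealing a variable with at most $K$ values increases the expectation of $\mathrm{KL}(X)$ by at most $\log K$.
2. After the leaders of $X'\subseteq X$ are revealed, the expectation of $\mathrm{KL}(X\setminus X')$ is at most the previous $\mathrm{KL}(X)$.
3. If a random $X'\subseteq X$ is independent of the leaders given the transcript, and contains each index with probability at most $\alpha$, then $\mathbb E\,\mathrm{KL}(X')\le\alpha\,\mathrm{KL}(X)$.

For the third, write $\mathrm{KL}(X)$ as a sum of conditional terms in a fixed order. Removing indices from the conditioning can only decrease each term.

In a step, first reveal the label and sign $x_p$ of every index, or the fact that it was deleted or dropped. This costs at most $15\log W+O(1)$ per index. Given this information, the matching, the two rounds of selection and the ordering of the pairs use coins independent of $A$.

Next reveal the set of second members of the selected pairs, and their leaders. By symmetry, within each class of a given label and sign, the first members form a uniform subset of the remaining indices. The size of this subset is the number of second members with the same label and opposite sign. W.o.p. the class sizes and these numbers are within a factor $1+o(1)$ of their expectations. In that case, each index is a first member with probability at most $(1+o(1))\epsilon^2/2$. Otherwise we stop. Revealing the remaining coins does not affect the conditional law of the leaders.

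At each stage we also reveal whether the process has stopped, and why. If it stops because a family is not spread, we retain the current value of $\Phi$. If it stops for another reason, we set $\Phi=0$. The three facts give
$$\mathbb E\Phi_{k+1}\le(1+o(1))\big(\mathbb E\Phi_k+15\log W+O(1)\big).$$

When a family is not spread, reveal also $H$, the witnessing vectors to precision $U^{-2}$, and the witnessing set of generators. This costs $O(\log U+m_k)=O(m_k)$. So the final value $\Phi$ satisfies
$$\mathbb E\Phi\le(15\cdot10^{-5}\ell+o(1))\log n .$$

On this event, fix any witness compatible with the transcript. By Lemma 4, each of at least $m_k/2$ leaders is confined to a known set of $\mu$-measure at most $n^{-\ell/100+o(1)}$. Hence $\Phi\ge(\ell/200-o(1))\log n$. Markov's inequality bounds the probability of the event by $0.03+o(1)$. ∎

## 5 Length Upper Bound

We return to $\{0,1\}^n$. The next lemma removes one premise by working on a face.

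**Lemma 7.** *Let $c\cdot x\le b$ be a $t$-row cut for $Q$, where $t\ge2$. Let $\alpha\cdot x\le\gamma$ be an inequality with integer data that is valid for $Q$. Suppose every 0-1 point with $\alpha\cdot x=\gamma$ has $c\cdot x>b$. Then $\alpha\cdot x\le\gamma-1$ can be derived by one $(t-1)$-row cut followed by one 1-row cut.*

*Proof.* Let the premises be $h_i\cdot x\le\beta_i$ for $i\in[t]$. Choose $\varepsilon>0$ so that every 0-1 point violating the last premise does so by at least $\varepsilon$. For large $K$, replace the first premise by the valid inequality
$$h_1\cdot x+K\alpha\cdot x\le\beta_1+K\gamma .$$
We claim that this inequality and premises $2,\dots,t-1$ imply
$$\beta_t+\varepsilon-h_t\cdot x\le K(\gamma-\alpha\cdot x) \tag{12}$$
on $\{0,1\}^n$. There are three cases.

* A point with $\alpha\cdot x>\gamma$ violates the new premise.
* A point with $\alpha\cdot x<\gamma$ satisfies (12), because $K$ is large.
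* A point with $\alpha\cdot x=\gamma$ that satisfies the first $t-1$ premises must violate the last one, so it satisfies (12).

Thus (12) is a $(t-1)$-row cut. Adding $h_t\cdot x\le\beta_t$ to it gives $\alpha\cdot x\le\gamma-\varepsilon/K$, and rounding this down is a 1-row cut. ∎

*Proof of Theorem 1.* Every inequality is equivalent on $\{0,1\}^n$ to one with integer data of absolute value at most $2^I$, where $I=O(n\log n)$ [20]. One final 1-row cut converts between the two. So assume that the $t$-row cut $c\cdot x\le b$ has this form.

For $0\le i\le I$, put $c^i=\lceil c/2^i\rceil$, rounding each entry, and $b_i=\lfloor b/2^i\rfloor+n$. On the cube, $c\cdot x\ge2^i(c^i\cdot x-n)$. So $c^i\cdot x\ge b_i+1$ implies $c\cdot x>b$. By Lemma 7, we can lower any valid integer bound on $c^i\cdot x$ one unit at a time until it reaches $b_i$.

Initially, $c^I\cdot x\le n\le b_I+1$ is valid. Once $c^i\cdot x\le b_i$ has been derived, the inequality
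$$c^{i-1}\cdot x\le2c^i\cdot x\le2b_i\le b_{i-1}+n$$
is valid as well. So each scale needs at most $n$ applications of Lemma 7. At $i=0$, another $n$ applications lower the bound from $b+n$ to $b$.

We have replaced one $t$-row cut by $O(n^2\log n)$ cuts on at most $t-1$ rows. Repeating this replacement $t-s$ times proves the theorem. ∎

## 6 Conclusion

In the worst case, a cut on $t$ rows replaces $n^{\Theta(t-s)}$ cuts on $s$ rows. The constants in the exponents of Theorems 1 and 2 are far apart, and it would be interesting to know whether the true value is $2$. Our lower bound treats $t$ as fixed and uses exponentially large coefficients. We leave open whether it holds when $t$ grows with $n$, and whether it holds when the demands are polynomially bounded.
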